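# Worst-case error range of event-triggered resilient distributed optimization on robust networks: The order of the exponent

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed optimization; Event-triggering mechanism; Resilient algorithm; Graph robustness; Lower bound

## Abstract

The event-triggering resilient distributed optimization (RDO-E) algorithm of Liao et al. brings benign agents to within an error range that is exponential in the number $n$ of agents. This work determines how far that range can be reduced. We consider scalar states, the $f$-local attack model, and fixed $r$-robust networks with surplus $s=r-2f\ge1$ and $n\ge28r$. Edge weights lie in $[\beta,1]$, and the control gain is at most half the reciprocal of the largest in-degree. For undirected networks with symmetric weights, the worst-case error range, in units of the constant part of the triggering threshold, is

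$$\Theta\Big(\frac{n^3}{\beta s^3}\Big)\exp\Big(\Theta\Big(\frac ns\ln\big(1+\sqrt{f/(\beta s)}\big)\Big)\Big).$$

For directed networks, its logarithm is $\Theta\big((n/s)\ln(n/(\beta s))\big)$. All implied constants are absolute. Hence, for equal weights and $r\ge3f$, a polynomial error range is guaranteed on undirected networks exactly when $r=\Omega(f^{1/3}(n/\ln n)^{2/3})$, and on directed networks exactly when $r=\Omega(n\ln\ln n/\ln n)$. For $r\ge3f$, the lower bounds need no malicious agent.

## 1. Introduction

Agents in a cyber–physical system often have to minimize a sum of local costs while some participants misbehave. A standard defense is the weighted mean subsequence reduced (W-MSR) filter, in which an agent discards the $f$ most extreme values on each side of its own state. Graph conditions under which such filters give consensus were obtained in [1,2], and filtering was combined with subgradient descent in [3,4].

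Event-triggering saves communication at the price of a residual disagreement. Wang and Ishii [5] combined it with the W-MSR filter, and related schemes appear in [6,7]. Liao et al. [8] added subgradient steps and obtained the RDO-E algorithm. On a $(2f+1)$-robust network, their Theorem 2 gives the error range

$$c=\frac{4n}{\gamma^{n-1}\beta^{n}}\,c_0, \tag{1}$$

where $\gamma$ is the control gain, $\beta$ bounds the weights from below, and $c_0$ is the constant part of the threshold.

The bound (1) is exponential in $n$ and diverges as $\gamma\to0$. It gains nothing from bidirectional links or from additional robustness. Without a filter, by contrast, symmetric averaging has polynomial convergence time [9] and polynomial event-triggering error [10]. This gap was pointed out in [5], which also gives a smaller, still exponential, bound for a second protocol, together with a small directed worst-case example. For related trimming and clipping rules, Gaucher et al. [11] obtained fast contraction when the algebraic connectivity of the benign subgraph exceeds a constant multiple of $f$. That condition fails on many robust networks.

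These observations raise two questions. Is the exponential real when the network is undirected? If so, how much robustness removes it? The contributions of this work are as follows.

1. In contrast to the bounds in [5,8], Theorems 1 and 2 give error ranges that do not depend on $\gamma$ and whose exponents decrease with the surplus $s=r-2f$. They cover time-varying weights, which must be symmetric in Theorem 1, under the gain condition of Assumption 2. Unlike [11], they need no spectral condition.
2. For $n\ge28r$, Theorem 3 constructs networks that match these bounds up to absolute constants in the exponent. In the undirected case the polynomial factor is matched too. The filter alone can make the error exponential, on an undirected network of bounded degree with equal weights and no malicious agent.
3. For equal weights and $3f\le r\le n/28$, Corollary 1 identifies the robustness needed for a polynomial error range. Corollary 2 gives corresponding two-sided bounds on the convergence time of equal-weight W-MSR on undirected networks.

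To our knowledge, the dependence of the error range on the surplus has not been determined before. The main tool is a logarithmic barrier. It adapts to filtered averaging the device of Nash [12] and Moser [13] of studying the logarithm of a positive solution of a diffusion equation.

Section 2 states the model. Section 3 proves the bounds, Section 4 evaluates an example, and Section 5 concludes. Table 1 collects the notation.

**Table 1.** Nomenclature.

| Variable | Meaning |
|---|---|
| $\mathcal B$, $\mathcal M$ | Benign and malicious agents |
| $\mathcal V_i^+$, $\mathcal R_i^+(k)$ | In-neighbors and retained in-neighbors of agent $i$ |
| $\Delta$ | Largest in-degree of a benign agent |
| $s$ | Surplus robustness $r-2f$ |
| $\tau(k)$ | Triggering threshold |
| $L(k)$ | Disagreement among benign agents |
| $h_i$, $h_i'$ | Distances of agent $i$ from the upper and lower barriers |

## 2. Preliminaries and problem formulation

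### 2.1. Preliminaries on graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed digraph on $n\ge2$ agents, without self-loops.

**Definition 1** ([1,14]). A nonempty set $\mathcal S\subseteq\mathcal V$ is *$r$-reachable* if one of its agents has at least $r$ in-neighbors outside $\mathcal S$. The digraph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable.

Throughout, $f\ge1$ and $\mathcal G$ is $r$-robust with $r=2f+s$ and $s\ge1$. Applying Definition 1 to a singleton and its complement shows that every in-degree is at least $r$. In particular, $s\le\Delta<n$.

### 2.2. The RDO-E algorithm

A benign agent $i$ holds a cost $f_i$, a state $x_i(k)\in\mathbb R$, and its last broadcast value $\hat x_i(k)$, with $\hat x_i(0)=x_i(0)$. Among the received values strictly above $x_i(k)$, it deletes the $f$ largest, or all of them if there are fewer than $f$. It treats the values strictly below $x_i(k)$ in the same way. Ties are broken arbitrarily. The update is

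$$x_i(k+1)=x_i(k)+\gamma\sum_{j\in\mathcal R_i^+(k)}\theta_{ij}(k)\big(\hat x_j(k)-x_i(k)\big)-\alpha(k)d_i(k), \tag{2}$$

where $d_i(k)$ is a subgradient of $f_i$ at $x_i(k)$.

**Assumption 1.** The costs are convex, with subgradients bounded in absolute value by $D$.

**Assumption 2.** The weights satisfy $\theta_{ij}(k)\in[\beta,1]$ on every edge, where $0<\beta\le1$. The gain satisfies $0<\gamma\le1/(2\Delta)$.

**Assumption 3.** The step sizes are nonnegative and tend to zero.

The network is called *symmetric* if $\mathcal G$ is undirected and $\theta_{ij}(k)=\theta_{ji}(k)$ for all $k$. Equal weights correspond to $\beta=1$.

**Remark 1.** The gain condition of [8] implies $\gamma\Delta<1$, so Assumption 2 costs at most a factor of two in the gain. The lower bounds below hold for every admissible gain, however small.

### 2.3. Event-triggering mechanism

Let $\tau(k)=c_0+c_1e^{-\delta k}$, with $c_0,c_1\ge0$ and $\delta>0$. If $|x_i(k+1)-\hat x_i(k)|>\tau(k+1)$, agent $i$ broadcasts $\hat x_i(k+1)=x_i(k+1)$. Otherwise $\hat x_i(k+1)=\hat x_i(k)$. Consequently,

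$$|\hat x_i(k)-x_i(k)|\le\tau(k),\qquad i\in\mathcal B. \tag{3}$$

### 2.4. Attack models

Malicious agents send arbitrary values. An attack is *$f$-local* if every agent has at most $f$ malicious in-neighbors. This includes the *$f$-total* model, in which $|\mathcal M|\le f$. The $f$-local model is assumed throughout. The upper bounds even allow different values to be sent to different receivers, while the lower bounds use only constant broadcasts.

The quantity of interest is the limit superior of

$$L(k)=\max_{i\in\mathcal B}x_i(k)-\min_{i\in\mathcal B}x_i(k).$$

For $\sigma\ge1$, define

$$\Lambda(\sigma)=\frac n\sigma\ln\Big(1+\sqrt{\frac f{\beta\sigma}}\Big),\qquad \Lambda=\Lambda(s). \tag{4}$$

## 3. Main results

### 3.1. Barrier design

The first lemma is a form of the propagation argument of [2].

**Lemma 1.** *For every partition of $\mathcal B$ into two parts, one part can be enumerated so that each of its agents has at least $f+s$ benign in-neighbors that come earlier or belong to the other part.*

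**Proof.** By robustness, in at least one part every nonempty subset is $r$-reachable. Among the agents of that part not yet enumerated, repeatedly choose one with $r$ in-neighbors outside this remaining set. At most $f$ of those in-neighbors are malicious. ■

The triggering errors and the subgradients are absorbed into two moving barriers. Let

$$\nu(k)=\gamma\Delta\tau(k)+D\alpha(k).$$

Given a time $k_0$ and an interval $[m(k_0),M(k_0)]$ containing all benign states at that time, set

$$M(k+1)=M(k)+\nu(k),\qquad m(k+1)=m(k)-\nu(k).$$

For $i\in\mathcal B$, define the *depths* $h_i=M-x_i$ and $h_i'=x_i-m$. Denote their minima over $\mathcal B$ by $h_{\min}$ and $h'_{\min}$. For $j\in\mathcal M$, put $h_j=h_{\min}$ and $h_j'=h'_{\min}$. The argument $k$ is omitted where no confusion arises. Every statement about $h$ has a mirror image for $h'$.

**Lemma 2.** *For each $i\in\mathcal B$ and $k\ge k_0$, there is a subset $\mathcal D_i$ of $\{j\in\mathcal V_i^+:h_j>h_i\}$ with $|\mathcal D_i|\le f$ such that*

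$$h_i(k+1)\ge h_i+\gamma\sum_{j\in\mathcal V_i^+\setminus\mathcal D_i}\theta_{ij}(h_j-h_i). \tag{5}$$

*Moreover, $|\mathcal D_i|=f$ unless $\mathcal D_i$ contains all in-neighbors $j$ with $h_j>h_i$. In particular, $h_{\min}$ is nondecreasing.*

**Proof.** Put $q_j=\hat x_j-x_i$ if $j$ is retained, and $q_j=0$ otherwise. Start with $\mathcal D_i$ equal to the set of benign in-neighbors that are deleted as low values and satisfy $x_j<x_i$. We claim that

$$q_j\le h_i-h_j+\tau,\qquad j\in\mathcal V_i^+\setminus\mathcal D_i.$$

For benign $j$, the right side equals $x_j-x_i+\tau$. If $j$ is retained or deleted as a high value, then $q_j\le\hat x_j-x_i$, and (3) applies. If $j$ is deleted as a low value, then $x_j\ge x_i$ and $q_j=0$.

For malicious $j$, the right side equals $\max_{l\in\mathcal B}x_l-x_i+\tau\ge0$. Only malicious agents send values above $\max_{l\in\mathcal B}x_l+\tau$. There are at most $f$ such values, so all are deleted. This proves the claim.

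Substituting the claim into (2) gives (5). Adding deeper in-neighbors to $\mathcal D_i$ only removes positive terms from (5), so $\mathcal D_i$ can be enlarged as stated. Finally, the right side of (5) is a convex combination of numbers that are at least $h_{\min}$. ■

**Lemma 3.** *Suppose that an integer $T\ge1$ and a number $\zeta\in(0,1)$ satisfy, for every $k_0$,*

$$L(k_0+T)\le(1-\zeta)L(k_0)+3\Sigma,\qquad \Sigma=\sum_{k=k_0}^{k_0+T-1}\nu(k). \tag{6}$$

*Then $\limsup_{k\to\infty}L(k)\le3T\gamma\Delta c_0/\zeta$.*

**Proof.** Iterate (6) on each residue class modulo $T$, and use $\nu(k)\to\gamma\Delta c_0$. ■

### 3.2. Convergence analysis for symmetric networks

Let $\phi=f/(\beta s)$ and $K=2+2\phi$. For $\lambda\ge2$, define

$$g_\lambda(u)=\lambda\ln\Big(1+\frac{e^u-1}{\lambda}\Big),\qquad \psi(u)=g_K(u)+g_2(-u).$$

The function $g_\lambda(u)$ is convex in $u$ and nondecreasing in $\lambda$. Furthermore,

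$$g_2(u)\ge-2\ln2,\qquad g_2(u)+g_2(-u)=4\ln\cosh(u/2)\ge0. \tag{7}$$

**Lemma 4.** *On $[0,\infty)$, the function $\psi$ is convex and nondecreasing, and $\psi(0)=0$. Moreover,*

$$\psi(u)\ge\tfrac49u^2\quad(0\le u\le1),\qquad \psi\big(12\ln(1+\sqrt\phi)\big)\ge12\phi. \tag{8}$$

**Proof.** Convexity and $\psi(0)=0$ are immediate. The bound $\psi(u)\ge4\ln\cosh(u/2)\ge0$ then gives monotonicity.

Since $t\mapsto\ln\cosh\sqrt t$ is concave, $\ln\cosh(tv)\ge t^2\ln\cosh v$ for $t\in[0,1]$. The first inequality in (8) follows from $\ln\cosh(1/2)>1/9$.

Now let $u=12\ln(1+\sqrt\phi)$. If $\phi\le1$, then $u/2\ge\sqrt\phi\ln64$, so $\psi(u)\ge4\phi\ln32\ge12\phi$. If $\phi\ge1$, then $e^u\ge2^{10}(1+\phi)=2^9K$, so

$$\psi(u)\ge K\ln(e^u/K)-2\ln2\ge(9K-2)\ln2\ge12\phi.\qquad■$$

The next lemma is the central estimate. On a logarithmic scale, a deleted edge costs a bounded amount, however far apart its endpoints are.

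**Lemma 5.** *Let the network be symmetric and let $h_{\min}>0$. Put $u_{ij}=\ln(h_j/h_i)$. Let $\mathcal Q$ be a set of pairs $(i,j)$ of adjacent benign agents with $j\notin\mathcal D_i$ and $h_j>h_i$, containing at most $s$ pairs for each first entry $i$. Then*

$$\sum_{i\in\mathcal B}\ln\frac{h_i(k+1)}{h_i(k)}\ge\gamma\beta\sum_{(i,j)\in\mathcal Q}\psi(u_{ij})-3\gamma fn. \tag{9}$$

**Proof.** If $\omega_l\ge0$, $\lambda_l\ge2$ and $\sum_l\omega_l\lambda_l\le1$, then concavity of the logarithm gives

$$\ln\Big(1+\sum_l\omega_l(e^{u_l}-1)\Big)\ge\sum_l\omega_l\,g_{\lambda_l}(u_l). \tag{10}$$

Divide (5) by $h_i$ and apply (10) as follows. For $(i,j)\in\mathcal Q$, split the coefficient $\gamma\theta_{ij}$ into $\gamma\beta$, with $\lambda=K$, and $\gamma(\theta_{ij}-\beta)$, with $\lambda=2$. Use $\lambda=2$ for all other terms.

This choice is admissible. If $i$ is the first entry of no pair, then $\sum\omega_l\lambda_l\le2\gamma\Delta\le1$. Otherwise $|\mathcal D_i|=f$ by Lemma 2, and

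$$\sum_l\omega_l\lambda_l\le2\gamma(\Delta-f)+\gamma\beta(K-2)s=2\gamma\Delta\le1.$$

Sum over $i$ and group the terms by edge. By symmetry and (7), an edge that appears at both endpoints contributes a nonnegative amount. An edge with $(i,j)\in\mathcal Q$ does appear at both endpoints, because $h_i<h_j$ implies $i\notin\mathcal D_j$. It contributes at least $\gamma\beta\psi(u_{ij})$.

Every other term belongs to an edge that joins some benign $i$ to $\mathcal D_i$ or to $\mathcal M$. There are at most $2fn$ such terms, and each is at least $-2\gamma\ln2$. Since $4\ln2<3$, (9) follows. ■

**Theorem 1.** *Consider a symmetric $(2f+s)$-robust network under an $f$-local attack. Let Assumptions 1–3 hold. Then the RDO-E algorithm satisfies*

$$\limsup_{k\to\infty}L(k)\le54000\,\frac{\Delta n^2}{\beta s^3}\,e^{48\Lambda}\,c_0. \tag{11}$$

**Proof.** We prove (6) with

$$U=4+48\Lambda,\qquad \zeta=\frac{e^{-U}}8,\qquad T=\Big\lceil\frac{40n^2}{\gamma\beta s^3}\Big\rceil\le\frac{41n^2}{\gamma\beta s^3}.$$

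Lemma 3 then gives (11), because $3\cdot41\cdot8e^4<54000$.

Fix $k_0$ and write $L=L(k_0)$. Lemma 2 gives $L(k_0+T)\le L+2\Sigma$, which implies (6) when $\Sigma\ge L/4$. Assume therefore that $\Sigma<L/4$.

Put $\varepsilon=e^{-U}L/2$, and place the barriers so that $h_{\min}(k_0)=h'_{\min}(k_0)=\varepsilon/4$. For $k_0\le k\le k_0+T$ and $i\in\mathcal B$,

$$L\le h_i+h_i'\le L+\varepsilon/2+2\Sigma\le2L. \tag{12}$$

If $h_{\min}$ or $h'_{\min}$ reaches $\varepsilon/2$ by time $k_0+T$, then $L(k_0+T)\le L-\varepsilon/4+2\Sigma$, and (6) holds. Suppose, for a contradiction, that both stay below $\varepsilon/2$.

Let $\kappa=\lceil s/2\rceil$, so that $s-\kappa+1\ge s/2$. Call a step $k\in\{k_0,\dots,k_0+T-1\}$ *crowded* if at least $\kappa$ benign agents have $h_i<\varepsilon$ and at least $\kappa$ have $h_i'<\varepsilon$. Let $T_1$ be the number of crowded steps, and let $T_0=T-T_1$.

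*(Steps that are not crowded.)* Suppose that fewer than $\kappa$ benign agents have $h_j<\varepsilon$. Each benign $i$ has at least $s$ benign neighbors outside $\mathcal D_i$, and at least $s/2$ of them have $h_j\ge\varepsilon$. By (5),

$$h_{\min}(k+1)\ge h_{\min}+\gamma\beta\frac s2(\varepsilon-h_{\min})\ge h_{\min}+\frac{\gamma\beta s\varepsilon}4.$$

The total increase of $h_{\min}$ is less than $\varepsilon/4$. Together with the same argument for $h'$, this yields

$$T_0<\frac2{\gamma\beta s}. \tag{13}$$

*(Crowded steps.)* Partition $\mathcal B$ into $\mathcal A=\{i:h_i\ge h_i'\}$ and its complement $\mathcal A'$. By (12), $h_i\ge L/2$ on $\mathcal A$ and $h_i'\ge L/2$ on $\mathcal A'$. Suppose that Lemma 1 enumerates $\mathcal A'$. In the other case, exchange $h$ and $h'$ in what follows.

For each $i\in\mathcal A'$, choose $s$ of the neighbors provided by Lemma 1 that lie outside $\mathcal D_i$, and call them its *parents*. Let $\mathcal Q$ consist of the pairs $(i,j)$ in which $j$ is a parent of $i$ and $h_j>h_i$.

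For $t\in[\varepsilon,L/2]$, the set $\{i\in\mathcal B:h_i<t\}$ lies in $\mathcal A'$ and has at least $\kappa$ elements. Each of its first $\kappa$ elements in the enumeration has at most $\kappa-1$ parents inside it. Hence at least $s^2/4$ pairs of $\mathcal Q$ satisfy $h_i<t\le h_j$. Integration against $dt/t$ gives

$$\sum_{(i,j)\in\mathcal Q}u_{ij}\ge\frac{s^2}4\ln\frac L{2\varepsilon}=\frac{s^2U}4.$$

Pad this list with zeros to length $sn$. Jensen's inequality and monotonicity of $\psi$ then give

$$\beta\sum_{(i,j)\in\mathcal Q}\psi(u_{ij})\ge G:=\beta sn\,\psi\Big(\frac{sU}{4n}\Big).$$

We have $sU/(4n)\ge12\ln(1+\sqrt\phi)$. By convexity, we also have $\psi(sU/(4n))\ge(U/4)\psi(s/n)$. Thus Lemma 4 implies

$$G\ge12fn,\qquad G\ge\frac{\beta Us^3}{9n}. \tag{14}$$

*(Counting.)* Consider the potential

$$\Phi(k)=\sum_{i\in\mathcal B}\ln\big(h_i(k)h_i'(k)\big).$$

Apply Lemma 5 to both barriers, using the set $\mathcal Q$ just constructed where it is available and the empty set elsewhere. A crowded step raises $\Phi$ by at least $\gamma(G-6fn)\ge\gamma G/2$. Any other step lowers it by at most $6\gamma fn\le\gamma G/2$.

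Initially $h_ih_i'\ge\varepsilon L/4$, and (12) gives $h_ih_i'\le L^2$ throughout. Therefore

$$(T_1-T_0)\frac{\gamma G}2\le n\ln\frac{4L}\varepsilon=n(U+\ln8)\le2nU.$$

Combining this with (13) and (14), we obtain

$$T=(T_1-T_0)+2T_0<\frac{36n^2}{\gamma\beta s^3}+\frac4{\gamma\beta s}\le\frac{40n^2}{\gamma\beta s^3}.$$

This contradicts the choice of $T$. ■

**Remark 2.** The proof also applies with $f=0$ and $r\ge2$, that is, with no attack and no deletion. Then $\Lambda=0$ and (11) is polynomial. The constants have not been optimized, so for small $s$ and large $\gamma$ the value (1) can be numerically smaller than (11).

### 3.3. Convergence analysis for directed networks

Without symmetry, the cancellation in (7) is unavailable. The surplus still allows the usual propagation argument to advance by blocks of agents.

**Theorem 2.** *Consider a $(2f+s)$-robust digraph under an $f$-local attack. Let Assumptions 1–3 hold. Then the RDO-E algorithm satisfies*

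$$\limsup_{k\to\infty}L(k)\le\frac{27n}s\Big(\frac{16\Delta}{\beta s}\Big)^{3n/s}c_0. \tag{15}$$

**Proof.** Fix $k_0$, and start the barriers at the extreme benign states. Form $\mathcal A$ and $\mathcal A'$ at time $k_0$ as in the preceding proof. By mirror symmetry, we may assume that Lemma 1 enumerates $\mathcal A'$.

Cut the enumeration into $p=\lceil2n/s\rceil\le3n/s$ consecutive blocks, possibly empty, of size at most $\lceil s/2\rceil$. Regard $\mathcal A$ as block $0$. Let $y_l(k)$ be the least value of $h_i(k)$ in blocks $0,\dots,l$. Then $y_0(k_0)\ge L(k_0)/2$.

Put $\rho=\gamma\Delta\le1/2$ and $q=\lceil1/\rho\rceil$, so that $(1-\rho)^q\ge1/8$. By (5), $h_i(k+1)\ge(1-\rho)h_i(k)$ for all benign $i$. An agent $i$ of block $l\ge1$ has at least $s/2$ in-neighbors that lie in earlier blocks and outside $\mathcal D_i$. For such an agent,

$$h_i(k+1)\ge(1-\rho)h_i(k)+\frac{\gamma\beta s}2\,y_{l-1}(k).$$

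Since $y_{l-1}(k+t)\ge(1-\rho)^ty_{l-1}(k)$, iterating $q$ times gives

$$h_i(k+q)\ge q\frac{\gamma\beta s}2(1-\rho)^{q-1}y_{l-1}(k)\ge\frac{\beta s}{16\Delta}\,y_{l-1}(k).$$

Agents of earlier blocks obey the same final bound, because $(1-\rho)^q\ge1/8$. Hence $y_l(k+q)\ge\frac{\beta s}{16\Delta}y_{l-1}(k)$.

It follows that (6) holds with $T=pq$ and $\zeta=\frac12(\beta s/(16\Delta))^p$. Since $T\rho\le3p/2$, Lemma 3 gives (15). ■

### 3.4. Lower bounds

The construction joins a large plateau of agents to a long chain. Each plateau agent has $f$ long edges into the chain and deletes all of them. Each chain agent beyond the first layer has $2f$ long edges and can delete only half. The filter thus turns undirected edges into a one-way pull, which compounds along the chain.

**Theorem 3.** *Let $f\ge1$, $r\ge2f+1$, $n\ge28r$, $\beta\in(0,1]$ and $c_0>0$. Take integers $0\le b\le f$ and $3r\le w\le n/7$, and put $\sigma=r-f-b$. Each of the following holds for some $r$-robust network on $n$ agents with $\Delta\le3w$, constant weights in $\{\beta,1\}$, an $f$-local set of $2b$ malicious agents, costs satisfying Assumption 1, and some initial state.*

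*(1) The network is symmetric, and for all $k$,*

$$L(k)\ge\frac{w^2n}{112\,\beta\sigma^3}\,e^{\Lambda(\sigma)/28}\,c_0. \tag{16}$$

*(2) The network is directed, and for all $k$,*

$$L(k)\ge\Big(1+\frac w{2\beta\sigma}\Big)^{n/(14\sigma)}c_0. \tag{17}$$

*These bounds hold for every gain $0<\gamma\le1/(2\Delta)$, every step size sequence, and all $c_1$ and $\delta$.*

**Proof.** *(Network.)* Let $J=\lfloor(n-6r)/(7\sigma)\rfloor$. Then $\sigma J\ge(n-13r)/7\ge n/14$, so $\sigma J\ge f$ and $2\sigma J\ge w$.

The network has an upper arm, a lower arm and a core. Each arm consists of layers $\mathcal S_0,\dots,\mathcal S_J$ of $\sigma$ agents each, a plateau $\mathcal P$ of $2\sigma J$ agents, and $b$ malicious agents. The remaining agents, at least $\sigma J+4r$ in number, form the core. Inside the core, choose disjoint sets $\mathcal S_{J+1}$, $\mathcal C_0$, $\mathcal C_+$ and $\mathcal C_-$ of sizes $\sigma$, $\sigma(J+1)$, $r$ and $r$.

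Number the core agents, and join two of them when their numbers differ by less than $2r$. Wire both arms in the same way:

- (a) Number the agents of $\mathcal P$, and join two of them when their numbers differ by less than $w$. Join the first $w$ of them to all of $\mathcal S_0$.
- (b) Join $\mathcal S_j$ completely to $\mathcal S_{j+1}$, for $0\le j\le J$.
- (c) Join $\mathcal S_0\cup\dots\cup\mathcal S_J$ to $\mathcal C_0$ by an $f$-regular bipartite graph.
- (d) Split $\mathcal P$ into two halves, and join each half to $\mathcal S_1\cup\dots\cup\mathcal S_J$ by an $f$-regular bipartite graph.
- (e) Join each malicious agent to all benign agents of its arm, and to all of $\mathcal C_+$ for the upper arm or $\mathcal C_-$ for the lower arm.

Edges of types (b) and (c) have weight $\beta$. All others have weight $1$. Every agent has at most $b$ malicious neighbors. Core degrees are at most $6r$, and benign arm degrees are at most $2w+r$, so $\Delta\le3w$.

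*(Robustness.)* We use the attachment argument of [1,14]. The first $2r$ core agents form a clique. After them, list the rest of the core, the malicious agents, the layers $\mathcal S_J,\dots,\mathcal S_0$, and finally the plateaus. Since $\sigma+f+b=r$ and $w-1\ge r$, every agent outside the clique has at least $r$ earlier in-neighbors.

Take two disjoint nonempty sets. If one misses the clique, its earliest agent makes it $r$-reachable. Otherwise one of them contains between $1$ and $r$ clique agents, and any of these makes it $r$-reachable.

*(Initial state.)* Define the increasing sequence $a_0,\dots,a_{J+1}$ by

$$a_0=\frac{wc_0}{2\sigma},\qquad \beta\sigma(a_1-a_0)=(w+b-f)a_0, \tag{18}$$

$$\beta\sigma(a_{j+1}-2a_j+a_{j-1})=(f+b)a_j,\qquad1\le j\le J. \tag{19}$$

Note that $a_0>c_0$, and put $H=a_{J+1}$. Core agents start at $0$. In the upper arm, $\mathcal S_j$ starts at $H-a_j$, the plateau starts at $H$, and the malicious agents always send $H$. The lower arm uses the negatives of these values. Every cost is $\max\{|x|-2H,0\}$, so all subgradients vanish on $[-H,H]$.

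*(No event occurs.)* We show by induction that plateau agents stay within $c_0$ of their initial values, inside $[-H,H]$, and that no other agent moves. Then no broadcast value ever changes. It suffices to treat the core and the upper arm.

An agent of $\mathcal C_\pm$ receives at most $f$ nonzero values and deletes them. For any other core agent, the nonzero values come in opposite pairs, all with weight $\beta$. Hence the core does not move.

An agent of $\mathcal S_j$, $0\le j\le J$, deletes $f$ values equal to $H$ and $f$ values equal to $0$. Tied values have equal weights here, so tie-breaking is immaterial. For $j\ge1$, the sum in (2) equals

$$(f+b)a_j+\beta\sigma(a_j-a_{j-1})-\beta\sigma(a_{j+1}-a_j),$$

which is zero by (19). For $j=0$, the sum is zero by (18).

A plateau agent deletes its $f$ neighbors of type (d). Unless it is among the first $w$, all its other neighbors send $H$, and it stays at $H$. Otherwise, write its state as $H-y$ with $0\le y\le c_0$. Let $v+f$ be the number of its neighbors that send $H$, so that $v\ge w-1-f$. Then

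$$y(k+1)=\big(1-\gamma(v+\sigma)\big)y(k)+\gamma\sigma a_0.$$

Here $\gamma(v+\sigma)\le1$ and $\sigma a_0=wc_0/2\le(v+\sigma)c_0$, so $y(k+1)\in[0,c_0]$. This completes the induction, and

$$L(k)\ge2(H-c_0)\quad\text{for all }k. \tag{20}$$

*(Size of $H$.)* Define $\eta>0$ by $2\cosh\eta=2+(f+b)/(\beta\sigma)$. Then $e^\eta\ge1+\sqrt{f/(\beta\sigma)}$, and (19) has the solution

$$a_j=a_0\frac{\cosh((j-\frac12)\eta)}{\cosh(\eta/2)}+(a_1-a_0)\frac{\sinh(j\eta)}{\sinh\eta}.$$

The first term is at least $c_0$, and (18) gives $a_1-a_0\ge w^2c_0/(4\beta\sigma^2)$. Keeping only the terms with $l\le J/4$ in the sum below, we obtain

$$H-c_0\ge(a_1-a_0)\sum_{l=0}^Je^{(J-2l)\eta}\ge\frac{w^2c_0}{4\beta\sigma^2}\cdot\frac J4\,e^{J\eta/2}\ge\frac{w^2n\,c_0}{224\,\beta\sigma^3}\,e^{\Lambda(\sigma)/28}. \tag{21}$$

Together with (20), this proves (16).

*(Directed network.)* Keep the edges of type (d) only in the direction into $\mathcal P$. Add arcs of weight $1$ from each of the first $w$ plateau agents to every agent of $\mathcal S_1\cup\dots\cup\mathcal S_J$ in the same arm. The bound $\Delta\le3w$ and the robustness argument remain valid. So does (20), once the coefficient $f+b$ in (19) is replaced by $w+b-f\ge w/2$.

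Now $a_{j+1}\ge(1+w/(2\beta\sigma))a_j$ for $0\le j\le J$. In particular $H\ge2c_0$, so $L(k)\ge H$, and (17) follows. ■

### 3.5. Tightness analysis

For given $n$, $f$, $r$ and $\beta$, let $E_{\rm dir}$ be the supremum of $\limsup_kL(k)/c_0$ over all executions of RDO-E with $c_0>0$ on $r$-robust digraphs, under Assumptions 1–3 and $f$-local attacks. Let $E_{\rm sym}$ be the same supremum over symmetric networks.

**Theorem 4.** *Let $f\ge1$, $s=r-2f\ge1$ and $n\ge28r$. Then*

$$\frac1{7168}\,\frac{n^3}{\beta s^3}\,e^{\Lambda/28}\le E_{\rm sym}\le54000\,\frac{n^3}{\beta s^3}\,e^{48\Lambda},\qquad \ln E_{\rm dir}=\Theta\Big(\frac ns\ln\frac n{\beta s}\Big),$$

*with absolute implied constants. If $r\ge3f$, the same estimates hold, with other absolute constants, when the attack is $f$-total or absent.*

**Proof.** The upper bounds follow from Theorems 1 and 2 with $\Delta\le n$. For the lower bounds, use Theorem 3 with $b=f$ and $w=\lfloor n/7\rfloor\ge n/8$. In the directed case, $X=n/(\beta s)$ is at least $28$, so $\ln(1+X/16)$ and $\ln(16X)$ are both $\Theta(\ln X)$.

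If $r\ge3f$, take $b=0$ instead. Then $s\le\sigma\le2s$, and concavity of the logarithm gives $\Lambda(\sigma)\ge\Lambda/(2\sqrt2)$. ■

**Corollary 1.** *Let $\beta=1$, and let $n\to\infty$ with $f\ge1$ and $3f\le r\le n/28$. Then*

$$E_{\rm sym}=n^{O(1)}\iff r=\Omega\big(f^{1/3}(n/\ln n)^{2/3}\big),$$

$$E_{\rm dir}=n^{O(1)}\iff r=\Omega\big(n\ln\ln n/\ln n\big).$$

**Proof.** Here $r/3\le s\le r$ and $f\le s$, so $\Lambda=\Theta(n\sqrt{f/r^3})$. By Theorem 4, the two polynomial bounds are equivalent to $n\sqrt{f/r^3}=O(\ln n)$ and $(n/r)\ln(n/r)=O(\ln n)$, respectively. ■

Setting $\tau\equiv0$ and $d_i\equiv0$ in (2) gives the W-MSR consensus algorithm. The same exponent governs its speed.

**Corollary 2.** *Let $f\ge1$, $r\ge2f+1$, $n\ge28r$, $\beta=1$ and $0<\gamma\le1/(2n)$. Over undirected $r$-robust networks and $f$-local attacks, the worst-case number of steps that W-MSR needs to halve $L$ is $\Theta\big(n^2/(\gamma s^3)\big)e^{\Theta(\Lambda)}$.*

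**Proof.** In the proof of Theorem 1 we now have $\Sigma=0$, so $T\lceil1/\zeta\rceil$ steps suffice.

For the lower bound, take the network, attack and initial state $z$ of Theorem 3(1), built with $b=f$, $w=\lfloor n/7\rfloor$ and $c_0=1$. With unit weights, the next state of agent $i$ is

$$x_i+\gamma\int_{x_i}^\infty\big(|\{j\in\mathcal V_i^+:x_j>t\}|-f\big)_+dt-\gamma\int_{-\infty}^{x_i}\big(|\{j\in\mathcal V_i^+:x_j<t\}|-f\big)_+dt.$$

This expression is nondecreasing in every argument and commutes with a common translation. With the malicious values held fixed, the update map $\Gamma$ is therefore nonexpansive in the maximum norm.

At $z$, only the first $w$ agents of each plateau move, each by $\gamma\sigma a_0=\gamma w/2$. Hence $\|\Gamma^kz-z\|_\infty\le k\gamma w/2$ and $L(k)\ge2H-k\gamma w$. Since $L(0)=2H$, halving takes at least $H/(\gamma w)$ steps, and (21) completes the proof. ■

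**Remark 3.** Every $(2f+1)$-robust digraph is $(f+1,f+1)$-robust [5, Lemma 1]. Theorem 3 with $b=0$ thus also rules out, for fixed $f$, a subexponential error range under the $f$-total hypothesis of [8, Theorem 1]. Our upper bounds do not cover networks that are only $(f+1,f+1)$-robust.

## 4. Case study

We evaluate the undirected construction for $n=1000$, $f=1$, $r=3$, $w=9$ and equal weights. Every benign agent has at most $27$ neighbors. The values below follow from (18)–(20) and involve no simulation.

With no malicious agent, $\sigma=2$ and $J=70$. The recurrence is $a_{j+1}=\frac52a_j-a_{j-1}$, with solution

$$a_j=\tfrac94\big(3\cdot2^j-2^{1-j}\big)c_0.$$

With one malicious agent in each arm, $\sigma=1$ and $J=140$. Then $a_0=4.5c_0$, $a_1=45c_0$ and $a_{j+1}=4a_j-a_{j-1}$, so $H\ge45(2+\sqrt3)^{140}c_0$.

**Table 2.** Asymptotic disagreement on 3-robust undirected networks with 1000 agents.

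| Filter | Malicious agents | $\limsup L(k)/c_0$ |
|---|---|---|
| None (Remark 2) | 0 | at most $5.4\times10^{10}$ |
| $f=1$ | 0 | at least $3\times10^{22}$ |
| $f=1$ | 2 (1-local) | at least $10^{81}$ |

The first two rows concern the same network and the same initial state. Switching on the filter raises the error by more than eleven orders of magnitude, although no agent attacks.

## 5. Conclusion and future work

This work has determined the worst-case error range of RDO-E under $f$-local attacks, up to absolute constants in the exponent, for $2f+1\le r\le n/28$ and gains at most $1/(2\Delta)$. The dependence of (1) on the gain can be removed. The exponential dependence on $n$ cannot be removed for fixed $r$, even on undirected networks with equal weights and no attack. For equal weights and $r\ge3f$, the exponent has order $n\sqrt{f/r^3}$ on undirected networks and $(n/r)\ln(n/r)$ on directed ones.

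The best constants in these exponents remain open. So does the order of the exponent for $f$-total attacks on networks that are only $(f+1,f+1)$-robust.
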